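# Exact Fairness at the Speed of Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** One update of Hedge can change its policy on every member of a population. It therefore seems that a learner which is exactly fair on every trial must keep re-examining that population. We show that a single pass is enough. Our meta-algorithm turns any implementation of Hedge into a contextual bandit algorithm with exact statistical parity and the regret of Exp4. It makes only $O(K)$ expected calls to Hedge per trial, where $K$ is the number of actions. Previously the number of calls was linear in the population size. More generally, $O(m)$ calls per trial enforce any system of linear constraints on $m$ statistics that the uniform policy satisfies. The regret is again that of Exp4, with no dependence on $m$ or on a condition number. This covers equalised odds, overlapping groups, and policies that may not see the protected characteristic. We also prove that the initial pass cannot be avoided.

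## 1 Introduction

Many fairness requirements on a stochastic classifier (a *policy*) concern the rates at which it selects each class (each *action*) across a population. *Statistical parity* asks that these rates be equal for all protected groups. *Equalised odds* (Hardt et al., 2016) asks the same after conditioning on a label. Other variants let the groups overlap, or hide group membership from the policy.

We study how cheaply such requirements can be met exactly, on every trial, when instances and losses are adversarial. Without fairness, Exp4 (Auer et al., 2002) solves the bandit problem with two calls per trial to an implementation of Hedge (Freund & Schapire, 1997), called the *base algorithm*. Pasteris, Hicks and Mavroudis (2024) showed that exact statistical parity costs nothing in regret. However, their meta-algorithm Few queries and updates the base algorithm at every member of the population on every trial. It is also specific to parity between disjoint, observed groups.

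Our meta-algorithm Sew (**S**hadowed **E**xponential **W**eights) removes both restrictions. In the table there are $M$ groups, $N$ contexts, $K$ actions and $T$ trials, and $\Phi$ is the relative entropy of the comparator from the inductive bias. Sew also makes one initial pass over the population.

| | Enforced on every trial | Regret | Expected calls per trial |
|---|---|---|---|
| Exp4 | nothing | $O(\sqrt{KT\Phi})$ | $2$ |
| Few | statistical parity | $O(\sqrt{KT\Phi})$ | $\Theta(MN)$ |
| Theorem 4.1 | statistical parity | $O(\sqrt{KT\Phi})$ | $O(K)$ |
| Theorem 4.2 | any linear constraints on $m$ statistics that the uniform policy satisfies | $O(\sqrt{KT\Phi})$ | $O(m)$ |

For statistical parity the population may change, at a cost of $O(K)$ calls per individual changed. With full information, and in batch classification, we also remove the factor $\sqrt K$ that separates Few from Hedge.

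The obvious way to accelerate Few is to sample the population. Theorem 4.4 shows that this cannot give our bounds: an exactly fair algorithm with regret $O(\sqrt T)$ needs either the equivalent of a full pass or $\Omega(\sqrt T)$ calls per trial. A pass does not obviously help either, since the rates it measures are out of date after one update.

We use the pass not to measure the rates but to write the population into auxiliary copies of the base algorithm, as a tiny perturbation. Comparing normalising constants then reveals the current rates at any later time. Two more ideas are needed. The remaining error is cancelled by a correction so small that it almost never has to be computed. For general criteria, we split the population into small blocks, each able to carry an equal share of any correction. A decision then involves only the block of the individual concerned.

Appendix A discusses other related work and the origins of our tools.

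## 2 Notation

We write $[n]:=\{1,\dots,n\}$, and $\Delta_{\mathcal B}$ for the distributions on a finite set $\mathcal B$. The indicator of a predicate $P$ is $\mathbb 1[P]$. The symbol $\circ$ marks a free argument. For functions on a common finite domain, $\langle f,f'\rangle$ is the sum of their pointwise product. The algorithm is *Learner* and its environment is *Nature*. As in Pasteris et al. (2024), arithmetic is over the reals.

## 3 Fundamental Concepts

### 3.1 Statistical Parity

Let $\mathcal C$, $\mathcal X$ and $\mathcal A$ be sets of $M$ *protected characteristics*, $N$ *contexts* and $K\ge2$ *actions*. An *instance* is an element of $\mathcal I:=\mathcal C\times\mathcal X$. A *policy* $\pi$ assigns to each instance a distribution $\pi(c,x,\circ)\in\Delta_{\mathcal A}$.

The *population* on trial $t$ is a function $w_t:\mathcal I\to[0,\infty)$ with positive totals $W_t(c):=\sum_xw_t(c,x)$. Put $\mu_t(c,x):=w_t(c,x)/W_t(c)$. The *rates* and the *unfairness* of a policy are
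$$\omega_t(\pi,c,a):=\sum_x\mu_t(c,x)\pi(c,x,a),\qquad U_t(\pi):=\sum_a\max_c\omega_t(\pi,c,a)-1\ge0 .$$
The policy has *statistical parity* if its rates do not depend on $c$, or equivalently if $U_t(\pi)=0$.

### 3.2 General Criteria

For general criteria we take $M=1$ and drop $c$ from the notation. A context now holds whatever the policy may see, which need not include the protected characteristic. We are given $g:\mathcal X\times\mathcal A\to\mathbb R^m$, and define the *statistics* of a policy by
$$G(\pi):=\sum_{x,a}\pi(x,a)g(x,a).$$
On trial $t$ a policy is *fair* if $G(\pi)\in B_t$, where $B_t$ is a polyhedron given by at most $r$ inequalities. Section 6.1 gives examples.

### 3.3 Experts and Hedge

An *expert* is a map $e:\mathcal X\to\mathcal A$, and the *inductive bias* $\vartheta$ is a distribution over experts. A *copy* of the base algorithm implicitly holds a distribution over experts, initially $\vartheta$. It accepts two kinds of *call*:

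- $\mathrm{Query}(x)$ returns the distribution of $e(x)$.
- $\mathrm{Update}(x,v)$, for $v\in\mathbb R^{\mathcal A}$, multiplies the weight of each $e$ by $\exp(-v(e(x)))$ and normalises.

This is the interface used by Few, with the learning rate absorbed into $v$. The *complexity* of a policy is
$$\Phi(\tilde\pi):=\sum_c\min_{\vartheta^*}\mathrm{KL}(\vartheta^*\|\vartheta).$$
Here the minimum is over distributions $\vartheta^*$ under which $e(x)$ has law $\tilde\pi(c,x,\circ)$ for every $x$.

## 4 Main Results

### 4.1 Fair Bandits

Nature secretly fixes the populations $w_t$, the instances $(c_t,x_t)$ and the losses $\ell_t\in[0,1]^{\mathcal A}$. An *edit* changes one value of the population, and $w_0:=0$. Trial $t$ proceeds as follows:

1. Nature announces the edits that turn $w_{t-1}$ into $w_t$.
2. Learner commits to a fair policy $\pi_t$, which it need not write down.
3. Nature shows $(c_t,x_t)$, and Learner draws $a_t\sim\pi_t(c_t,x_t,\circ)$.
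4. Nature shows $\ell_t(a_t)$, or all of $\ell_t$ in the *full-information* setting.

The *regret* against a policy $\tilde\pi$ is
$$R(\tilde\pi):=\mathbb E\sum_{t\in[T]}\langle\pi_t(c_t,x_t,\circ)-\tilde\pi(c_t,x_t,\circ),\ell_t\rangle .$$
Learner knows an upper bound $S$ on the total number of edits and an upper bound $W$ on the totals $W_t(c)$. For a fixed population, $S=MN$ suffices.

**Theorem 4.1.** *For every base algorithm and every $\eta>0$, Sew has exact statistical parity on every trial, and every policy $\tilde\pi$ satisfies*
$$R(\tilde\pi)\le\frac{\Phi(\tilde\pi)}\eta+2\eta KT+1+\sum_{t\in[T]}U_t(\tilde\pi).$$
*Sew keeps $M(K+1)$ copies of the base algorithm. An edit costs $2K$ calls, and a trial costs at most $4K+6$ calls in expectation. Each needs $O(K^2+K\log S)$ further operations in expectation.*

*With full information, $2\eta KT$ can be replaced by $2\eta T$, using $O(K\min\{M,K\})$ expected calls per trial.*

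The last sum vanishes for a fair comparator. The cost is an expectation only because of one expensive step, which has probability at most $1/(ST)$ on each trial.

Consider the first two examples of Pasteris et al. (2024) with a fixed population. Few takes time $O(MNK)$ per trial in both. With unstructured contexts a call takes time $O(K)$, so Sew takes time $O(K^2+K\log(MN))$. When the contexts are vertices of a graph, their inductive bias is a Markov chain. Storing its matrix products in a balanced tree gives calls in time $O(K^3\log N)$, so Sew takes time $O(K^4\log(MN))$.

### 4.2 General Criteria

The protocol is the same, except that $g$ is known in advance and Nature announces $B_t$ in step 1.

**Theorem 4.2.** *Suppose a known policy $u$ is fair on every trial and has $u(x,a)\ge1/\kappa$ for all $x,a$. Take any base algorithm, $\eta>0$ and $\delta\in(0,1)$. Sew has a preprocessing stage which uses at most $2mN$ calls and $O(NKm^2\log(NK))$ operations, and which succeeds with probability at least $1-\delta$. Given success, the following hold whatever Nature has chosen:*

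1. *Every policy $\pi_t$ is exactly fair.*
2. *Every $\tilde\pi$ that is fair on all trials satisfies*
$$R(\tilde\pi)\le\frac{\Phi(\tilde\pi)}\eta+253\,\eta\kappa T+1 .$$
3. *A trial costs at most $4m+6$ calls in expectation. It also solves at most three linear programs. Their size, and the expected number of other operations, is polynomial in $m$, $\kappa$, $r$ and $\log(N/\delta)$.*

If the uniform policy is fair then $\kappa=K$, and we recover the regret of Exp4. Equality constraints are allowed, and no Slater margin is needed. The inductive bias may be shared between groups. For example, if it is uniform on a class $\mathcal H$, the regret against all fair mixtures of $\mathcal H$ is $O(\sqrt{KT\ln|\mathcal H|})$, however many groups there are.

### 4.3 Fair Classification

Now fix the population or criterion, and let $T$ examples $(c_t,x_t,\ell_t)$ be drawn i.i.d. from an arbitrary distribution. The *generalisation regret* of a policy is its expected loss on a fresh example minus that of $\tilde\pi$.

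**Theorem 4.3.** *Given $\Phi\ge1$, one run of Sew over the examples returns a policy with exact statistical parity. Its expected generalisation regret is $O(\sqrt{\Phi/T})$ against each fair $\tilde\pi$ with $\Phi(\tilde\pi)\le\Phi$. In the setting of Theorem 4.2, given success, the same holds for the general criterion with bound $O(\sqrt{\kappa\Phi/T})$.*

For fixed $K$, training for statistical parity takes $O(MN+T)$ expected calls, compared with $\Theta(MNT)$ for Few.

### 4.4 One Pass Is Necessary

**Theorem 4.4.** *Let $M=K=2$, and let the groups be uniform on two disjoint sets of $n$ contexts. Let $R\ge T/\sqrt n$. Consider a meta-algorithm that accesses $\vartheta$ only through calls. Suppose that, for every $\vartheta$, it has statistical parity on every trial and regret at most $R$ against every fair $\tilde\pi$ with $\Phi(\tilde\pi)\le2\ln3$. Then its worst-case expected number $Q$ of calls, including preprocessing, satisfies*
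$$Q+T\ge\min\{n,\;T^2/(32R)\}.$$

Hence, at regret $O(\sqrt T)$, Sew's total of $O(n+T)$ calls and trials is optimal for $T\le n\le T^{3/2}$.

We do not know whether the factors $m$ and $\kappa$ in Theorem 4.2 are necessary. We also note two limitations. Unlike Few, Sew needs an exact base algorithm for its fairness guarantee. It also gives no speed-up if the entire population is replaced on every trial.

## 5 The Meta-Algorithm

We first describe Sew for statistical parity, and then give the changes needed for general criteria. Appendix B contains the pseudocode, and Appendix D proves all of the lemmas.

### 5.1 Definitions

Every copy carries a number $\zeta$, initially zero. Immediately before each call $\mathrm{Update}(x,v)$ to that copy, we compute $\varphi\gets\mathrm{Query}(x)$ and set
$$\zeta\gets\zeta+\ln\sum_a\varphi(a)\exp(-v(a)).$$
Thus an update to one copy costs two calls.

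For each $c$ we keep a copy called the *leader*. The answers that the leaders would give to queries at the start of trial $t$ form the *raw policy* $\xi_t$.

Fix $\varepsilon>0$. Given $f:\mathcal X\times\mathcal A\to\mathbb R$, an *$f$-shadow* of a leader is a copy that receives every update the leader receives. It has also received, once, the update $(x,-\varepsilon f(x,\circ))$ for each $x$ with $f(x,\circ)\neq0$. Since updates commute, changing $f$ at one context costs one more update to the shadow.

**Lemma 5.1.** *Suppose $\sum_xf(x,e(x))$ lies in an interval of length $L$ as $e$ varies. Let $\zeta$ and $\zeta'$ be the numbers carried by the leader for $c$ and by its $f$-shadow. Then on every trial*
$$0\le\frac{\zeta'-\zeta}\varepsilon-\langle\xi_t(c,\circ,\circ),f\rangle\le\frac{\varepsilon L^2}8 .$$

Crucially, the error does not grow with the number of updates, and reducing it costs no extra calls.

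### 5.2 The Construction of the Policy

Set $\varepsilon:=1/(KWST)$. For each action $a$, the leader for $c$ has a shadow for $f(x,b)=w_t(c,x)\mathbb 1[b=a]$. Call their numbers $\zeta_c$ and $\zeta_{c,a}$. After the edits of trial $t$, define
$$\hat\omega(c,a):=\frac{\zeta_{c,a}-\zeta_c}{\varepsilon W_t(c)},\qquad\bar\omega(a):=\max_c\hat\omega(c,a),$$
$$\hat\sigma(c):=\sum_a\hat\omega(c,a),\qquad\sigma:=\sum_a\bar\omega(a).$$
Let $\omega(c,a):=\omega_t(\xi_t,c,a)$ be the true rates, which Learner does not know. Our policy is
$$\pi_t(c,x,a):=\frac1\sigma\Big(\xi_t(c,x,a)+\big(\bar\omega(a)-\hat\omega(c,a)\big)+\big(\hat\omega(c,a)-\omega(c,a)\big)\Big).\tag{1}$$

**Lemma 5.2.** *The three terms in (1) are non-negative. Their sums over $a$ are $1$, $\sigma-\hat\sigma(c)$ and $\hat\sigma(c)-1$, and the last of these is at most $1/(ST)$. Moreover, $\pi_t$ is a policy with statistical parity.*

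Learner knows all three sums, even though it does not know the third term. It samples from (1) by choosing a term in proportion to its sum, and then an action in proportion to that term. Only when the third term is chosen does it compute $\omega(c_t,\circ)$. It does so by querying the leader at every context in the support, which we call a *scan*.

### 5.3 The Update

Call trial $t$ *raw* if the action is drawn from the term $\xi_t$, and let $1-\gamma_t$ be the probability of this. In (1) we have $\gamma_t=1-1/\sigma$. Define a loss estimate $\hat\ell_t$ on $\mathcal I\times\mathcal A$ which is zero except that, on a raw trial,
$$\hat\ell_t(c_t,x_t,a_t):=\ell_t(a_t)/\xi_t(c_t,x_t,a_t).$$
With full information we instead put $\hat\ell_t(c_t,x_t,\circ):=(1-\gamma_t)\ell_t$ on every trial.

We also draw a random *penalty* $\nu_t:\mathcal I\times\mathcal A\to[0,\infty)$ which, for each $c$, is non-zero on at most one context. We then give $\eta\hat\ell_t$ and $\eta\nu_t$ as updates to the relevant leaders and their shadows. Let $\mathbb E_t$ denote expectation conditioned on the earlier trials.

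**Lemma 5.3.** *Suppose that on every trial*
$$\mathbb E_t\langle\xi_t-\tilde\pi,\nu_t\rangle\ge\gamma_t-\alpha_t\qquad\text{and}\qquad\mathbb E_t\langle\xi_t,\nu_t^2\rangle\le V,$$
*where $\alpha_t$ and $V$ are constants. Then*
$$R(\tilde\pi)\le\Phi(\tilde\pi)/\eta+\eta(K+V)T+\sum_t\alpha_t .$$
*With full information, $K$ is replaced by $1$.*

For statistical parity, let $d(a)$ be a characteristic that maximises $\hat\omega(\circ,a)$, and let $D:=\{d(a):a\in\mathcal A\}$. Draw $d$ uniformly from $D$, draw $y\sim\mu_t(d,\circ)$, and put
$$\nu_t(d,y,a):=|D|\,\mathbb 1[d(a)=d]/\sigma ,$$
with $\nu_t$ zero elsewhere. With full information we do this for every $d\in D$ and omit the factor $|D|$.

**Lemma 5.4.** *This penalty satisfies the conditions of Lemma 5.3 with $\alpha_t=U_t(\tilde\pi)+1/T$ and $V=K$. With full information we can take $V=1$.*

### 5.4 General Criteria

The correction in (1) does not depend on the context. For general criteria it must, and yet we need to know its exact effect on $G$ without summing over the population. The preprocessing makes this possible.

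**Normalisation.** Subtract $\sum_bu(x,b)g(x,b)$ from each $g(x,a)$, and translate $B_t$ accordingly. Then
$$\sum_au(x,a)g(x,a)=0\quad\text{for all }x,\qquad 0\in B_t .$$
By restricting to a subspace, we may assume that the vectors $g(x,a)$ span $\mathbb R^m$ and that $m\ge1$. (If they all vanish then every policy is fair.) For $\lambda\in\mathbb R^m$ define
$$h_x(\lambda):=\max_a\langle\lambda,g(x,a)\rangle,\qquad h:=\sum_xh_x,\qquad\|\lambda\|_g:=\sum_{x,a}|\langle\lambda,g(x,a)\rangle| .$$

**Lemma 5.5.** *For all $x$, $a$ and $\lambda$,*
$$0\le h_x(\lambda)-\langle\lambda,g(x,a)\rangle\le\kappa h_x(\lambda),\qquad h(\lambda)\le\|\lambda\|_g\le2\kappa h(\lambda).\tag{2}$$
*In $O(NKm^2\log(NK))$ operations we can compute numbers $s_x\ge0$ with $\sum_xs_x\le2m$, and a linear change of coordinates, such that*
$$h_x(\lambda)\le s_x\|\lambda\|_g,\qquad\|\lambda\|_2\le\|\lambda\|_g\le\sqrt{2m}\,\|\lambda\|_2 .\tag{3}$$

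**Blocks.** We work in these coordinates. Cut each context $x$ into $n_x:=\max\{1,\lceil Ns_x/(2m)\rceil\}$ *pieces*. A piece $p$ of $x$ has $g(p,a):=g(x,a)/n_x$ and $h_p:=h_x/n_x$. Set
$$\Lambda:=48\big(m\ln(65\kappa)+\ln(4N/\delta)\big),\qquad J:=\max\{1,\lfloor N/(4m\kappa\Lambda)\rfloor\}.$$
Place each piece independently in a uniformly random one of $J$ *blocks*. For block $j$ define the polytope
$$Z_j:=\Big\{J\sum_{p\in j}\sum_a\rho(p,a)g(p,a)\;:\;\rho(p,\circ)\in\Delta_{\mathcal A}\text{ for all }p\in j\Big\}.$$
Its support function is $H_j:=J\sum_{p\in j}h_p$.

**Lemma 5.6.** *With probability at least $1-\delta$, every block has at most $32m\kappa\Lambda$ pieces and satisfies $h/2\le H_j\le3h/2$ on all of $\mathbb R^m$.*

This event is what we call *success*, and from now on we assume it. Define $Y:=Z_1/3$. Its support function $h_Y$ satisfies $h/6\le h_Y\le h/2\le H_j$. Hence $Y\subseteq Z_j$ for every $j$.

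Given $z\in Y$, a fixed deterministic solver can therefore find, in each block $j$, distributions $\rho(p,\circ)$ that represent $z$ as a point of $Z_j$. Let $\rho_z(x,\circ)$ be their average over the pieces of $x$. Each block contributes $z/J$ to the statistics, so
$$G(\rho_z)=z.\tag{4}$$
To sample from $\rho_z(x,\circ)$, we pick a uniformly random piece of $x$ and solve the linear program of its block only.

**The policy.** Set $q:=1/(3NT)$ and $\varepsilon:=q/(3\kappa m^{3/2})$. The single leader has one shadow for each coordinate of $g$. Through Lemma 5.1 these give an estimate $\hat\omega$ of $\omega:=G(\xi_t)$. Find the least $\beta\in[0,1]$, together with some $z\in Y$, such that
$$(1-\beta)\hat\omega+\beta z\in B_t .$$
This is a linear program in $\beta$ and the variables $\beta\rho(p,a)$ of block 1. It is feasible, with $\beta=1$ and $z=0$. Put $z':=(1-\beta)(\hat\omega-\omega)/q$ and
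$$\pi_t:=\frac{(1-\beta)\xi_t+\beta\rho_z+q\rho_{z'}}{1+q}.\tag{5}$$

**Lemma 5.7.** *We have $\pm(\hat\omega-\omega)\in qY$. The policy (5) is well defined and fair.*

Here $\gamma_t=(\beta+q)/(1+q)$. Once again, a scan is needed only when the last term is chosen.

**The penalty.** If $\beta=0$, put $\nu_t:=0$. Otherwise the polytope $(1-\beta/2)\hat\omega+(\beta/2)Y$ is disjoint from $B_t$. By Farkas' lemma, a linear program finds $\lambda$ with
$$(1-\beta/2)\langle\lambda,\hat\omega\rangle+(\beta/2)h_Y(\lambda)<\langle\lambda,b\rangle\qquad\text{for all }b\in B_t.\tag{6}$$
Scale $\lambda$ so that $h_Y(\lambda)=1$. Then $h(\lambda)\le6$, and $H_j(\lambda)\le9$ for all $j$. Let $P:=1-\langle\lambda,\hat\omega\rangle$.

Choose a block uniformly at random. Select at most one of its pieces, giving piece $p$ probability $Jh_p(\lambda)/9$. If a piece of context $y$ is selected, put
$$\nu_t(y,a):=\frac{18}P\left(1-\frac{\langle\lambda,g(y,a)\rangle}{h_y(\lambda)}\right).$$
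All other values of $\nu_t$ are zero.

**Lemma 5.8.** *This penalty is non-negative. If $\tilde\pi$ is fair, the conditions of Lemma 5.3 hold with $\alpha_t=3q$ and $V=252\kappa$.*

### 5.5 Results

Lemmas 5.2, 5.3 and 5.4 give the fairness and regret claims of Theorem 4.1. An edit updates $K$ shadows. Apart from a scan, a bandit trial makes one query and gives at most two updates to $K+1$ copies each, for at most $4K+5$ calls. A scan makes at most $S$ calls and has probability at most $1/(ST)$. We keep the maxima $\bar\omega(a)$ in $K$ heaps, and keep the weights in balanced trees for sampling. Since $M\le S$, this gives the stated number of operations. A full-information trial makes $|D|\le\min\{M,K\}$ penalty updates instead of one.

Lemmas 5.3 and 5.5–5.8 give Theorem 4.2 in the same way. Creating the shadows takes at most $2mN$ calls. A trial takes at most $4m+5$ calls, plus $N$ more with probability less than $q$. Each linear program involves a single block.

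For Theorem 4.3, stop at a uniformly random trial $t$ and return $\pi_t$, which is fair. As $\pi_t$ is independent of the $t$-th example, its expected generalisation regret is the expected regret divided by $T$ (Cesa-Bianchi et al., 2004). For statistical parity, use the full-information bound with $\eta=\sqrt{\Phi/T}$. For general criteria, take $\eta=\sqrt{\Phi/(\kappa T)}$.

Theorem 4.4 is proved in Appendix C.

## 6 Reductions

### 6.1 Standard Fairness Criteria

Suppose we know the joint distribution of context, group membership and (where needed) label in the population. It might, for instance, be that of a labelled reference set. For any event $E$ of positive probability concerning groups and labels, the rate
$$\mathbb P[a\mid E]=\sum_x\mathbb P[x\mid E]\,\pi(x,a)$$
is linear in $\pi$. So $k$ events give $m=kK$ statistics. Each of the following is a system of linear constraints on such rates:

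- statistical parity, when the groups overlap or are hidden from the policy;
- equal opportunity and equalised odds, whether or not the policy sees the group;
- tolerances on differences or ratios of rates, such as the four-fifths rule;
- the minimum selection rates, each at most $1/K$, of Chen et al. (2019).

The uniform policy has every rate equal to $1/K$, so it satisfies them all. Theorem 4.2 therefore applies, with $\kappa=K$, to any conjunction of them.

### 6.2 Empirical Fairness

If the population is unknown, start from one context per group and add unit weight to $(c_t,x_t)$ after each trial. Then $S\le M+T$. Sew has exact parity with respect to the individuals seen so far, for any inductive bias, at $O(K)$ expected calls per trial.

Suppose that the sequence $c_t$ is fixed and that all contexts, including the initial ones, are drawn independently from their groups' true distributions. Let $\tilde\pi$ have parity under these distributions, with common rates $\omega^*(a)$. Then $\omega_t(\tilde\pi,c,a)$ has mean $\omega^*(a)$ and variance at most $\omega^*(a)/W_t(c)$. Bounding the largest deviation by the Euclidean norm of the deviations gives
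$$\mathbb E\,U_t(\tilde\pi)\le\sum_a\sqrt{\sum_c\frac{\omega^*(a)}{W_t(c)}}\le\sqrt{K\sum_c\frac1{W_t(c)}} .$$
If $W_t(c)\ge p_0t$ for all $c$ and $t$, the last term of Theorem 4.1 thus has expectation at most $2\sqrt{KMT/p_0}$.

## References

- Agarwal, Beygelzimer, Dudík, Langford and Wallach (2018). A reductions approach to fair classification. *ICML*.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bechavod, Ligett, Roth, Waggoner and Wu (2019). Equal opportunity in online classification with partial feedback. arXiv:1902.02242.
- Bourgain, Lindenstrauss and Milman (1989). Approximation of zonoids by zonotopes. *Acta Math.*
- Cesa-Bianchi, Conconi and Gentile (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*.
- Chen, Cuellar, Luo, Modi, Nemlekar and Nikolaidis (2019). Fair contextual multi-armed bandits: theory and experiments. arXiv:1912.08055.
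- Clarkson, Hazan and Woodruff (2012). Sublinear optimization for machine learning. *J. ACM*.
- Cohen and Peng (2014). $\ell_p$ row sampling by Lewis weights. arXiv:1412.0588.
- Cutkosky and Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Darwiche (2003). A differential approach to inference in Bayesian networks. *J. ACM*.
- Domke (2010). Implicit differentiation by perturbation. *NeurIPS*.
- Freund and Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- Hardt, Price and Srebro (2016). Equality of opportunity in supervised learning. *NeurIPS*.
- Mhammedi (2022). Efficient projection-free online convex optimization with membership oracle. *COLT*.
- O'Donnell and Servedio (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.*
- Pasteris, Hicks and Mavroudis (2024). Fairness with exponential weights. arXiv:2411.04295.
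- Reis and Rothvoss (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.
- Sarkar and Sinha (2026). A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.
- Sun, Dey and Kapoor (2016). Risk-aware algorithms for adversarial contextual bandits. arXiv:1610.05129.
- Xue, Wang, Jiang, Zhao and Yu (2026). Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.

## A Additional Related Work

Chen et al. (2019) enforce minimum selection rates exactly by solving a convex program over all contexts on each trial. Bechavod et al. (2019) obtain approximate fairness on every trial for i.i.d. data, building on the batch reduction of Agarwal et al. (2018). Sun et al. (2016) control constraint violation on average over the trials. Sarkar and Sinha (2026) reduce constrained contextual bandits to regression. Xue et al. (2026) study Lipschitz fairness with linear rewards.

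From Few we take the plan of correcting a raw policy and charging Hedge for the correction. Related surrogate losses appear in Cutkosky and Orabona (2018) and Mhammedi (2022). Replacing a dense gradient by one sampled term is standard in sublinear optimisation (Clarkson et al., 2012).

It is classical that expectations are derivatives of a log-normaliser. Darwiche (2003) develops inference by differentiation, and Domke (2010) computes derivatives by running inference on a perturbed model. We use such perturbations to maintain population rates under updates to a black box.

Lemma 5.6 uses the sampling and net argument from zonotope approximation (Bourgain et al., 1989; Cohen & Peng, 2014). Smaller single sparsifiers are known (Reis & Rothvoss, 2026), but the exact identity (4) needs a partition of the whole population into sparsifiers. Appendix C adapts a decision tree argument of O'Donnell and Servedio (2007).

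## B Pseudocode

This is trial $t$ of the bandit algorithm for statistical parity. Every update maintains $\zeta$ as in Section 5.1.

1. For each edit adding $\Delta$ to $w(c,x)$, and each $a$, update the shadow $(c,a)$ at $x$ with $v(b)=-\varepsilon\Delta\mathbb 1[b=a]$.
2. Refresh $\hat\omega(c,\circ)$ for the groups whose copies have changed. Read $d(a)$, $\bar\omega(a)$ and $\sigma$ from the heaps.
3. Receive $(c_t,x_t)$ and do one of the following:
   - With probability $1/\sigma$, query the leader and draw $a_t\sim\xi_t(c_t,x_t,\circ)$.
   - With probability $(\sigma-\hat\sigma(c_t))/\sigma$, draw $a_t$ in proportion to $\bar\omega-\hat\omega(c_t,\circ)$.
   - Otherwise scan, and draw $a_t$ in proportion to $\hat\omega(c_t,\circ)-\omega(c_t,\circ)$.
4. Receive $\ell_t(a_t)$. Form $\hat\ell_t$, and draw $d$, $y$ and $\nu_t$, as in Section 5.3.
5. Update all copies for $c_t$ with $(x_t,\eta\hat\ell_t(c_t,x_t,\circ))$.
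6. Update all copies for $d$ with $(y,\eta\nu_t(d,y,\circ))$.

## C Analysis of the Lower Bound

Here we prove Theorem 4.4. Let $\mathcal C=\{-1,1\}$ and $\mathcal A=\{0,1\}$, and let $c(x)$ be the group whose support contains $x$. Draw an expert $e^*$ uniformly at random. Let $\vartheta$ give weight $1/3$ to $e^*$ and to each constant expert. Draw each $x_t$ independently and uniformly from the $2n$ contexts. Put $c_t:=c(x_t)$ and $\ell_t(a):=\mathbb 1[a\ne e^*(x_t)]$.

Let $p_c$ be the mean of $e^*$ on group $c$. Mixing $e^*$ with a constant expert, at weight at most $2|p_c-1/2|$, makes that group's rate $1/2$. This gives a fair comparator with complexity at most $2\ln3$ and expected total loss at most $T/\sqrt n\le R$. The variables $D_t:=c_t(a_t-e^*(x_t))$ have $D_t^2=\ell_t(a_t)$, so
$$\sum_t\mathbb E[D_t^2]\le2R.\tag{7}$$

Call a context *exposed* once it has appeared in a call or in an instance. All answers and losses are determined by the values of $e^*$ on exposed contexts. Let $\mathcal F_t$ record the history before trial $t$, together with those values. Let $\mathcal V_t$ be the set of contexts that are still unexposed. Given $\mathcal F_t$, the signs $\chi_x:=c(x)(2e^*(x)-1)$ for $x\in\mathcal V_t$ are independent and uniform.

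Exact parity gives $\mathbb E[c_ta_t\mid\mathcal F_t,e^*]=0$. Hence
$$\mathbb E[D_t\mid\mathcal F_t,e^*]=-\frac1{4n}\sum_x\chi_x,\qquad\text{and so}\qquad\mathbb E\Big[D_t\sum_{x\in\mathcal V_t}\chi_x\Big]=-\frac{\mathbb E|\mathcal V_t|}{4n}.$$
If $Q+T>n$ we are done. Otherwise $\mathbb E|\mathcal V_t|\ge2n-(Q+T)\ge n$, so the last quantity is at most $-1/4$.

Let $k_t$ be the number of contexts first exposed on trial $t$, and let $\Sigma_t$ be the sum of their signs. Signs that are still unexposed after the trial have mean zero given $\mathcal F_{t+1}$, which determines $D_t$. Therefore $\mathbb E[D_t\Sigma_t]\le-1/4$. Also, $\Sigma_t$ is a simple random walk at a bounded stopping time, so $\mathbb E[\Sigma_t^2]=\mathbb E[k_t]$. By Cauchy–Schwarz and (7),
$$\frac T4\le\sqrt{\sum_t\mathbb E[D_t^2]}\,\sqrt{\sum_t\mathbb E[k_t]}\le\sqrt{2R(Q+T)} .$$
Rearranging gives the theorem.

## D Proofs

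### D.1 Lemma 5.1

For a copy that has received the updates $(y_s,v_s)$, define
$$\Omega:=\sum_e\vartheta(e)\exp\Big(-\sum_sv_s(e(y_s))\Big).$$
Initially $\Omega=1$. A further update $(x,v)$ multiplies $\Omega$ by $\sum_a\varphi(a)\exp(-v(a))$, where $\varphi=\mathrm{Query}(x)$. Hence $\zeta=\ln\Omega$ at all times.

Let $F(e):=\sum_xf(x,e(x))$. The unnormalised weight of $e$ in the shadow is its weight in the leader multiplied by $\exp(\varepsilon F(e))$. Thus
$$\zeta'-\zeta=\ln\mathbb E\exp(\varepsilon F(e)),$$
where $e$ is drawn from the leader's current distribution. This is at least $\varepsilon\mathbb EF$ by Jensen's inequality, and at most $\varepsilon\mathbb EF+\varepsilon^2L^2/8$ by Hoeffding's lemma. Finally, $\mathbb EF=\langle\xi_t(c,\circ,\circ),f\rangle$.

### D.2 Lemma 5.2

Lemma 5.1 with $L=W_t(c)$ gives
$$0\le\hat\omega(c,a)-\omega(c,a)\le\varepsilon W/8\le1/(KST).\tag{8}$$
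Since $\bar\omega(a)\ge\hat\omega(c,a)$ and $\sum_a\omega(c,a)=1$, the claims about the three terms follow. Their sums add up to $\sigma$, so $\pi_t$ is a policy. Its rates are
$$\omega_t(\pi_t,c,a)=\frac{\omega(c,a)+\bar\omega(a)-\omega(c,a)}\sigma=\frac{\bar\omega(a)}\sigma,$$
which do not depend on $c$.

### D.3 Lemma 5.3

Assume $\Phi(\tilde\pi)<\infty$ and fix $c$. Let $\vartheta_t$ be the leader's distribution, and let $\vartheta^*$ be the minimiser in the definition of $\Phi$. Put $L_t(e):=\sum_x(\hat\ell_t+\nu_t)(c,x,e(x))\ge0$. Using $\ln z\le z-1$, and $\exp(-z)\le1-z+z^2/2$ for $z\ge0$, we obtain
$$\begin{aligned}\mathrm{KL}(\vartheta^*\|\vartheta_t)-\mathrm{KL}(\vartheta^*\|\vartheta_{t+1})&=-\eta\langle\vartheta^*,L_t\rangle-\ln\langle\vartheta_t,\exp(-\eta L_t)\rangle\\&\ge\eta\langle\vartheta_t-\vartheta^*,L_t\rangle-\frac{\eta^2}2\langle\vartheta_t,L_t^2\rangle .\end{aligned}$$
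Each of $\hat\ell_t$ and $\nu_t$ contributes at most one non-zero summand to $L_t(e)$. So $L_t(e)^2$ is at most twice the sum of their squares. Summing over $c$ and $t$ gives
$$\sum_t\langle\xi_t-\tilde\pi,\hat\ell_t+\nu_t\rangle\le\frac{\Phi(\tilde\pi)}\eta+\eta\sum_t\langle\xi_t,\hat\ell_t^2+\nu_t^2\rangle.\tag{9}$$

We have $\mathbb E_t\hat\ell_t(c_t,x_t,a)\le(1-\gamma_t)\ell_t(a)$, with equality whenever $\xi_t(c_t,x_t,a)>0$. A trial that is not raw has regret at most $1$. Hence
$$\begin{aligned}\langle\pi_t(c_t,x_t,\circ)-\tilde\pi(c_t,x_t,\circ),\ell_t\rangle&\le\mathbb E_t\langle\xi_t-\tilde\pi,\hat\ell_t\rangle+\gamma_t\\&\le\mathbb E_t\langle\xi_t-\tilde\pi,\hat\ell_t+\nu_t\rangle+\alpha_t .\end{aligned}$$
In the bandit setting $\mathbb E_t\langle\xi_t,\hat\ell_t^2\rangle\le\sum_a\ell_t(a)^2\le K$. With full information this expectation is at most $1$. Taking expectations in (9) completes the proof.

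### D.4 Lemma 5.4

In both settings, every policy $\pi$ satisfies
$$\mathbb E_t\langle\pi,\nu_t\rangle=\frac1\sigma\sum_a\omega_t(\pi,d(a),a).$$
Recall that $\sigma=\sum_a\hat\omega(d(a),a)\ge1$. For $\pi=\xi_t$, (8) shows that the right-hand side lies in $[1-1/T,1]$. For $\pi=\tilde\pi$ it is at most $(1+U_t(\tilde\pi))/\sigma\le1/\sigma+U_t(\tilde\pi)$. Subtracting gives the first condition.

In the bandit setting $\nu_t\le K$, so $\mathbb E_t\langle\xi_t,\nu_t^2\rangle\le K\,\mathbb E_t\langle\xi_t,\nu_t\rangle\le K$. With full information $\nu_t\le1$, and the same argument gives $V=1$.

### D.5 Lemma 5.5

Fix $x$ and $\lambda$, and write $v_a:=\langle\lambda,g(x,a)\rangle$. The numbers $h_x(\lambda)-v_a$ are non-negative, and their average under $u(x,\circ)$ is $h_x(\lambda)$. Their sum is therefore at most $\kappa h_x(\lambda)$, which gives the first part of (2). Since $K\le\kappa$, we also have
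$$h_x(\lambda)\le\sum_a|v_a|\le\sum_a(h_x(\lambda)-v_a)+Kh_x(\lambda)\le2\kappa h_x(\lambda).$$
Summing over $x$ gives the second part.

We use the following result on $\ell_1$ Lewis weights (Cohen & Peng, 2014, Definition 2.2 and Section 3). For non-zero vectors $g_1,\dots,g_k$ spanning $\mathbb R^m$, there are unique $\psi_i>0$ with
$$\psi_i^2=g_i^\top\Big(\sum_jg_jg_j^\top/\psi_j\Big)^{-1}g_i .$$
They sum to $m$. Values $\tilde\psi_i\in[\psi_i,2\psi_i]$ can be computed deterministically in $O(km^2\log\log(k+2))$ operations.

Apply this to the non-zero vectors $g(x,a)$. Let $\Gamma:=(\sum_j\langle\lambda,g_j\rangle^2/\psi_j)^{1/2}$. Cauchy–Schwarz gives $|\langle\lambda,g_i\rangle|\le\psi_i\Gamma$. Substituting this into the definition of $\Gamma$ gives $\Gamma^2\le\Gamma\|\lambda\|_g$. Hence
$$|\langle\lambda,g_i\rangle|\le\tilde\psi_i\|\lambda\|_g.\tag{10}$$
Let $s_x$ be the sum of the $\tilde\psi_i$ that belong to $x$. Then $\sum_xs_x\le2m$ and $h_x(\lambda)\le s_x\|\lambda\|_g$.

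These inequalities are unaffected by a change of coordinates. Choose coordinates in which $\sum_ig_ig_i^\top/\tilde\psi_i$ is the identity, so that $\|\lambda\|_2^2=\sum_i\langle\lambda,g_i\rangle^2/\tilde\psi_i$. By (10) this is at most $\|\lambda\|_g^2$. By Cauchy–Schwarz it is at least $\|\lambda\|_g^2/(2m)$.

### D.6 Lemma 5.6

There are at most $2N$ pieces, and $N/(8m\kappa\Lambda)\le J\le N$. So a block has expected size at most $16m\kappa\Lambda$. By the Chernoff bound, its size exceeds $32m\kappa\Lambda$ with probability at most $\exp(-16m\kappa\Lambda/3)\le\delta/(2N)$. All blocks are therefore small enough with probability at least $1-\delta/2$.

If $J=1$ then $H_1=h$. Otherwise $N/(4m\kappa J)\ge\Lambda$. Fix $j$ and $\lambda\ne0$. By (2) and (3), every piece satisfies
$$0\le h_p(\lambda)\le2m\|\lambda\|_g/N\le4m\kappa h(\lambda)/N .$$
Thus $NH_j(\lambda)/(4m\kappa Jh(\lambda))$ is a sum of independent variables in $[0,1]$, and its mean is $N/(4m\kappa J)\ge\Lambda$. The Chernoff bound gives
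$$\mathbb P\big[|H_j(\lambda)-h(\lambda)|>h(\lambda)/4\big]\le2\exp(-\Lambda/48).$$

Put $\tau:=1/(32\kappa)$. The unit sphere of $\|\cdot\|_g$ has a $\tau$-net of size at most $(1+2/\tau)^m\le(65\kappa)^m$. By a union bound, with probability at least $1-\delta/2$ we have $|H_j-h|\le h/4$ on the net for every $j$. Assume this.

Let $A$ be the maximum of $H_j$ on the sphere. Being sublinear, $H_j$ is $A$-Lipschitz in $\|\cdot\|_g$. Likewise $h$ is $1$-Lipschitz, by (2). Hence $A\le5/4+\tau A$, so $A\le2$. For any $\lambda$ on the sphere, comparison with a nearest net point gives
$$|H_j(\lambda)-h(\lambda)|\le3\tau+\frac{h(\lambda)+\tau}4\le\frac{h(\lambda)}4+\frac1{8\kappa}\le\frac{h(\lambda)}2 .$$
The last step uses $h(\lambda)\ge1/(2\kappa)$. Homogeneity extends the bound to all $\lambda$.

### D.7 Lemma 5.7

By (3), each coordinate of $\sum_xg(x,e(x))$ ranges over an interval of length at most $\sqrt{2m}$. Lemma 5.1 then gives
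$$\|\hat\omega-\omega\|_2\le\varepsilon m^{3/2}/4=q/(12\kappa).$$
By (2) and (3), $h_Y(\lambda)\ge h(\lambda)/6\ge\|\lambda\|_2/(12\kappa)$. So $Y$ contains the Euclidean ball of radius $1/(12\kappa)$ about the origin. This proves the first claim and shows that $z'\in Y$. By (4),
$$G(\pi_t)=\frac{(1-\beta)\omega+\beta z+(1-\beta)(\hat\omega-\omega)}{1+q}=\frac{(1-\beta)\hat\omega+\beta z}{1+q}.$$
The last numerator lies in $B_t$, which is convex and contains $0$. Hence $G(\pi_t)\in B_t$.

### D.8 Lemma 5.8

Note that $\gamma_t\le\beta+q$, which settles the case $\beta=0$. Suppose $\beta>0$. Taking $b=0$ in (6) gives $\langle\lambda,\hat\omega\rangle<0$, so $P>1$. Taking $b=G(\tilde\pi)$ gives
$$\langle\lambda,G(\tilde\pi)-\hat\omega\rangle\ge\beta P/2 .$$
Lemma 5.7 and $h_Y(\lambda)=1$ give $|\langle\lambda,\hat\omega-\omega\rangle|\le q$.

By (2) we have $0\le\nu_t\le18\kappa/P$. Context $x$ is selected with probability $h_x(\lambda)/9$, so
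$$\mathbb E_t\nu_t(x,a)=\frac2P\big(h_x(\lambda)-\langle\lambda,g(x,a)\rangle\big).$$
This also holds when $h_x(\lambda)=0$, as both sides then vanish by (2). Every policy $\pi$ therefore has
$$\mathbb E_t\langle\pi,\nu_t\rangle=\frac2P\big(h(\lambda)-\langle\lambda,G(\pi)\rangle\big).$$
Consequently
$$\mathbb E_t\langle\xi_t-\tilde\pi,\nu_t\rangle=\frac2P\langle\lambda,G(\tilde\pi)-\omega\rangle\ge\beta-2q\ge\gamma_t-3q .$$
Finally, $h(\lambda)-\langle\lambda,\omega\rangle\le6+(P-1)+q\le7P$. Hence
$$\mathbb E_t\langle\xi_t,\nu_t^2\rangle\le\frac{18\kappa}P\cdot\frac2P\cdot7P\le252\kappa ,$$
which is the second condition.
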